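\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title[Fractional powers by local inversions]{Fractional powers of elliptic operators by local inversions: a sharp barrier on the interval, one inversion on the square and the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Laplacian, Rational approximation, Sparse matrices, Lower bounds}

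\begin{abstract}
We study how many inversions of local matrices are needed to approximate $\cL^{-\alpha}$, $0<\alpha<1$, in the $L^2$ operator norm, where $\cL$ is a positive second order elliptic operator with regular coefficients and Dirichlet conditions on $(0,1)^d$. The matrices need not be shifts of a discretization of $\cL$. For $d=1$ we prove that the least error attainable with $m$ arbitrary tridiagonal inversions has the exact order $m^{-\alpha}\exp(-2\pi\sqrt{\alpha m})$, and that rational approximation attains it. For $d\ge2$ the barrier disappears: one inversion of a symmetric positive definite matrix, whose stencil does not depend on the mesh size $h$, gives the optimal order $h^{2\alpha}$. The $(2d+1)$-point stencil is enough if $\alpha\le1/2$, and for every $\alpha$ if data and solution are handled on a subgrid coarser by a fixed factor. The condition numbers are polynomial in $1/h$.
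\end{abstract}

\maketitle

\section{Introduction}

The basic model of stationary fractional diffusion is the equation $\cL^\alpha u=f$, where $\alpha\in(0,1)$ and $\cL$ is a positive elliptic operator on a domain $\Omega$. In terms of the eigenvalues $\mu_1\le\mu_2\le\dots$ and the orthonormal eigenfunctions $\varphi_j$ of $\cL$, its solution is
\[
u=\cL^{-\alpha}f=\sum_{j=1}^{+\infty}\mu_j^{-\alpha}\langle f,\varphi_j\rangle\varphi_j .
\]
The operator $\cL^\alpha$ is nonlocal, and its usual discretizations are full matrices. One therefore replaces the equation by several local problems, and measures the cost by their number, that is, by the number of inversions. Our aim is to find how small this number can be. Throughout the paper
\begin{equation}\label{op}
\cL u=-\operatorname{div}(a\nabla u)+qu\quad\text{in }\Omega=(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $a\in C^2(\overline\Omega)$ is a real symmetric positive definite matrix field and $0\le q\in C(\overline\Omega)$.

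The standard methods combine $m$ shifted inverses $(\cL+t_i\cI)^{-1}$, and the most effective ones have an error of the type $\exp(-cm^{1/2})$. For the Sinc quadrature of \cite{Bo}, with the parameters of \cite{ANtrap}, one has $c=\pi(2\alpha(1-\alpha))^{1/2}$. For their truncated Gauss-Laguerre rule, Aceto and Novati \cite{AN} estimate $c\approx3.6\,\alpha^{1/2}$. The best uniform rational approximation (BURA), used for instance in \cite{HLMMP}, has $c=2\pi\alpha^{1/2}$ by a theorem of Stahl \cite{S}. Tensor product extension methods and time stepping methods are rational approximations too \cite{H}. Stahl's theorem, however, only limits rational functions of $\cL$, whereas a sparse Cholesky factorization takes the same number of operations for all positive definite matrices with a given pattern. One could use shifts that vary in space, or matrices unrelated to $\cL$, and feed the result of one inversion into the next. (The much faster composite approximations of \cite{GN} are of a different nature, since they invert full matrices.)

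Here we allow all such local schemes, and we show that the answer depends on the dimension. For $d=1$, the infimum of the error in the operator norm, over all grids and all schemes with $m$ tridiagonal inversions, lies between two constant multiples of
\[
m^{-\alpha}\exp\left(-2\pi\sqrt{\alpha m}\right),
\]
and this order is attained by shifted inversions (Theorem \ref{th1}). So no local scheme improves on Stahl's exponent. To reach the discretization error $O(h^{2\alpha})$ of a grid of size $h$, about $\alpha\pi^{-2}\ln^2(1/h)$ inversions are necessary and sufficient. For the Laplace operator the same count holds in every dimension if only shifted inversions are used.

For $d\ge2$, on the contrary, one inversion is enough (Theorem \ref{th2}). We construct a symmetric positive definite matrix, with one unknown per node and a stencil independent of $h$, which can be put in place of the stiffness matrix in the finite element method for $\cL u=f$. The resulting method solves $\cL^\alpha u=f$ with the optimal error $O(h^{2\alpha})$ for $f\in L^2(\Omega)$, and with any prescribed order below two for sufficiently regular $f$. With the five-point stencil (in general, the $(2d+1)$-point one) we obtain the error $O(h^{\min(2\alpha,1)})$, and all the previous orders if data and solution are handled on a subgrid coarser by a fixed factor. In particular, the fractional equation has a discretization with a fixed stencil that converges in the operator norm if and only if $d\ge2$. The price is paid in the condition number. It is polynomial in $1/h$, but we prove that it cannot be $O(h^{-2})$ when all the nodes carry data. The constants are large, and we do not propose these matrices as a practical solver.

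The closest earlier result that we know comes from homogenization. In three dimensions every Dirichlet form is a Mosco limit of local diffusion energies \cite{CS}, while in two dimensions the limits of equicoercive diffusion energies remain local \cite{BC}. These statements concern the continuous setting, and give neither convergence in norm nor a bound on the resolution of the coefficients. Our matrices may have off-diagonal entries of both signs, which is how we treat the plane. The rank argument behind the lower bound is classical for banded matrices \cite{SN}, and the exponent for the model operator of Section \ref{Sec3} goes back to Widom \cite{W}. The construction uses several known ideas: coupling the spatial level with the resolution in an auxiliary variable \cite{BMN}, writing a hierarchical algorithm as a larger sparse system \cite{CDG}, and the layouts and crossovers of circuit theory \cite{Le,Mc}.

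Local schemes are defined in Section \ref{Sec2}. Sections \ref{Sec3}-\ref{Sec4} contain the analysis for $d=1$, first for a model operator and then for $\cL^{-\alpha}$. In Section \ref{Sec5} we introduce a multilevel quadrature rule, which in Section \ref{Sec6} is turned into a single local matrix.

\section{The local approach}\label{Sec2}

We fix $\alpha\in(0,1)$ and $\delta_0\in[0,1-\alpha)$. The letters $c,C$ denote positive constants that depend only on $\cL$, $\alpha$ and $\delta_0$. Functions are measured in $L^2$, vectors in the Euclidean norm, and $e\otimes e$ stands for the operator $\langle\cdot,e\rangle e$.

For a dyadic mesh size $h=2^{-j}$, $j\ge0$, let $\Omega_h=\Omega\cap h\mathbb Z^d$, and let $V_h$ be the space of continuous piecewise multilinear functions that vanish on $\partial\Omega$. In particular $V_1=\{0\}$. The map $J_h$ sends a vector of nodal values to the corresponding element of $V_h$, so that $J_h^*f$ is the load vector of $f$. The matrix of the form
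\[
\fa_t(u,v)=\int_\Omega \left(a\nabla u\cdot\nabla v+(q+t)uv\right)dx
\]
on $V_h$ is $K_h+tM_h$, where $K_h$ is the stiffness matrix and $M_h=J_h^*J_h$ is the mass matrix. We set $T=\cL^{-1}$, $T_h=J_hK_h^{-1}J_h^*$ and
\[
G(t)=T(\cI+tT)^{-1},\qquad G_h(t)=T_h(\cI+tT_h)^{-1}=J_h(K_h+tM_h)^{-1}J_h^* .
\]
Since $\Omega$ is convex, the problem is $H^2$-regular \cite[Theorem 3.2.1.2]{Gr}. The standard duality and inverse estimates \cite{BS} then give
\begin{equation}\label{fem}
\|T-T_h\|\le Ch^2,\qquad \sigma(T_h|_{V_h})\subseteq[ch^2,\mu_1^{-1}].
\end{equation}
We use the representation
\begin{equation}\label{int}
\cL^{-\alpha}=T^\alpha=c_\alpha\int_0^{+\infty}t^{-\alpha}G(t)\,dt,\qquad c_\alpha=\frac{\sin(\alpha\pi)}{\pi},
\end{equation}
which holds in the same form for $T_h$ and $G_h$. Estimates of the following kind are known (cf. \cite{Bo}), and we include the short proof.

\begin{proposition}\label{pres}
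Let $0\le\delta\le\delta_0$. For $\operatorname{Re}t\ge0$, $t\ne0$,
\begin{equation}\label{res}
\|(G(t)-G_h(t))T^\delta\|\le C\min\left(h^2|t|^{-\delta},\,h^{2\delta}|t|^{-1}\right).
\end{equation}
Moreover,
\begin{equation}\label{disc}
\|(T^\alpha-T_h^\alpha)T^\delta\|\le Ch^{2(\alpha+\delta)} .
\end{equation}
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{ident}
G(t)-G_h(t)=(\cI+tT_h)^{-1}(T-T_h)(\cI+tT)^{-1}
\end{equation}
and $|1+tx|\ge\max(1,|t|x)$ for $x\ge0$. This gives the first bound in (\ref{res}), for all $\delta\in[0,1]$, and also $\|G(t)-G_h(t)\|\le2/|t|$. For the second bound we use the last inequality on the spectral subspace where $T\le h^2$, and the first bound with $\delta=1$ on its complement. Inserting (\ref{res}) in (\ref{int}) and splitting the integral at $t=h^{-2}$ we get (\ref{disc}).
\end{proof}

No matrix on $\Omega_h$ can improve the order in (\ref{disc}). Indeed $\mu_k\le Ck^{2/d}$, and hence every operator $\cS$ of rank less than $N=h^{-d}$ satisfies
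\begin{equation}\label{weyl}
\|(T^\alpha-\cS)T^\delta\|\ge\mu_N^{-\alpha-\delta}\ge ch^{2(\alpha+\delta)} .
\end{equation}

We say that a matrix $A$ indexed by $\Omega_h$ has \emph{radius} $\rho\in\{0,1,2,\dots\}$ if $A_{xy}=0$ for $|x-y|_\infty>\rho h$. It is a \emph{nearest neighbor} matrix if $A_{xy}=0$ for $|x-y|_1>h$, that is, if it has the $(2d+1)$-point stencil. A \emph{local scheme} is a linear map $S:v_0\mapsto v_k$ defined by
\begin{equation}\label{scheme}
v_j=F_j\sum_{i<j}D_{ji}v_i,\qquad j=1,\dots,k,
\end{equation}
where the $D_{ji}$ are diagonal, and each $F_j$ is either a matrix of radius $\rho_j$ or the inverse of such a matrix. The entries are arbitrary complex numbers. The \emph{cost} of the scheme is $\rho_1+\dots+\rho_k$, so that linear combinations and diagonal scalings are free. The corresponding approximation is
\begin{equation}\label{appr}
\cL^{-\alpha}\approx JSJ^*,\qquad J=J_h\quad\text{or}\quad J=J_HE,
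\end{equation}
where $H>h$ is dyadic and $E$ is the restriction from $\Omega_h$ to $\Omega_H$. With the second choice, the load is applied and the solution is read only at the nodes of $\Omega_H$.

Since $K_h+tM_h$ has radius one, a rational approximation $\sum_{i=1}^mw_iG_h(t_i)$ has cost $m$. Thus the cost extends the number of inversions considered in \cite{AN}.

\section{Error analysis for a model operator}\label{Sec3}

Our lower bound comes from the interaction between the two sides of a point of the interval. At short distances this interaction is described by the quadratic form
\[
\int_1^{+\infty}s^{-2\alpha}|\Theta g(s)|^2ds,\qquad \Theta g(s)=\int_0^{+\infty}e^{-sy}g(y)\,dy,
\]
of a Hankel operator in $L^2(0,+\infty)$. We need its eigenvalues from below up to a constant factor, which is more than logarithmic asymptotics provide.

The Laplace transform $\Theta$ is bounded and self-adjoint, and $\Theta^2$ has kernel $1/(s+s')$. Under the unitary substitution $\Phi(s)=s^{-1/2}F(\ln s)$, the operator $\Theta^2$ becomes the convolution with $1/(2\cosh(u/2))$, that is, the Fourier multiplier $\pi/\cosh(\pi\xi)$. Consequently, if $F$ is entire and has Gaussian decay in every horizontal strip, then $\Phi=\Theta g$ for a unique $g\in L^2(0,+\infty)$, and
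\begin{equation}\label{lapl}
\|g\|^2=\frac1\pi\int_\R\cosh(\pi\xi)|\widehat F(\xi)|^2d\xi
=\frac1{2\pi}\sum_{\pm}\left\|F\left(\cdot\pm\tfrac{i\pi}2\right)\right\|^2 .
\end{equation}

To produce many suitable functions $F$ we use the windowed Fourier transform. For $\psi\in L^2(\R)$ and $z=(r,\xi)\in\R^2$, let $\psi_z(u)=e^{i\xi u}\psi(u-r)$ and
\[
\cV_\psi f(z)=(2\pi)^{-1/2}\langle f,\psi_z\rangle,\qquad
\cV_\psi^*\gamma=(2\pi)^{-1/2}\int_{\R^2}\gamma(z)\psi_z\,dz .
\]
By Plancherel's theorem, $\|\cV_\psi f\|=\|\psi\|\,\|f\|$, and so $\|\cV_\psi^*\|=\|\psi\|$. The count of eigenvalues by two traces in the next proof is standard for localization operators (see \cite{DFN}).

\begin{proposition}\label{pmodel}
For every $m\ge1$ and $s_0\ge1$ there is a subspace of $L^2(0,+\infty)$ of dimension $m+1$ on which
\begin{equation}\label{model}
\int_{s_0}^{+\infty}s^{-2\alpha}|\Theta g(s)|^2ds\ge c\,s_0^{-2\alpha}\exp\left(-2\pi\sqrt{\alpha m}\right)\|g\|^2 .
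\end{equation}
\end{proposition}

\begin{proof}
By the dilation $g(y)\mapsto s_0^{1/2}g(s_0y)$ we may take $s_0=1$. For $n>0$, the triangle
\[
D=\{(r,\xi):\ r\ge1,\ \ 2\alpha(r-1)+\pi|\xi|\le n\}
\]
has area $n^2/(2\pi\alpha)$ and perimeter at most $Cn$. Let $\varphi(u)=\pi^{-1/4}e^{-u^2/2}$ and $P=\cV_\varphi^*\chi_D\cV_\varphi$, so that $0\le P\le\cI$. Since $|\langle\varphi_z,\varphi_w\rangle|^2=e^{-|z-w|^2/2}$, we have
\[
\tr P=\frac{n^2}{4\pi^2\alpha},\qquad
\tr(P-P^2)=\frac1{4\pi^2}\int_{\R^2}e^{-|v|^2/2}\,|D\setminus(D-v)|\,dv\le Cn,
\]
because $|D\setminus(D-v)|$ is at most $|v|$ times the perimeter. Let $Y$ be the span of the eigenvectors of $P$ with eigenvalue at least $1/2$. On $[0,1]$ the indicator function of $[1/2,1]$ dominates $x-2x(1-x)$, and therefore
\[
\dim Y\ge\frac{n^2}{4\pi^2\alpha}-Cn .
\]
We take $n=2\pi\sqrt{\alpha m}+C_1$, with $C_1$ independent of $m$ and so large that $\dim Y\ge m+1$.

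Every $f\in Y$ can be written as $f=\cV_\varphi^*\gamma$, where $\gamma=\chi_D\cV_\varphi P^{-1}f$ is supported in $D$ and
\[
\|\gamma\|^2=\langle f,P^{-1}f\rangle\le2\|f\|^2 .
\]
Since $r\ge1$ on $D$, the values of $f$ on $u<0$ do not change if $\varphi$ is replaced by $\varphi\chi_{(-\infty,-1)}$ in $\cV_\varphi^*\gamma$. This window has squared norm less than $1/4$. Hence
\begin{equation}\label{half}
\int_0^{+\infty}|f(u)|^2du\ge\tfrac12\|f\|^2 .
\end{equation}
The function $F(u)=e^{\alpha u}f(u)$ is entire, with Gaussian decay in horizontal strips, and for real $y$
\[
F(\cdot+iy)=\cV_\psi^*\left(e^{\alpha r-\xi y}\gamma\right),\qquad \psi(u)=e^{\alpha(u+iy)}\varphi(u+iy).
\]
For $y=\pm\pi/2$ we have $\|\psi\|\le C$, and $e^{\alpha r-\xi y}\le e^{\alpha+n/2}$ on $D$. By (\ref{lapl}), the function $g$ defined by $\Theta g(s)=s^{-1/2}F(\ln s)$ satisfies $\|g\|^2\le Ce^n\|f\|^2$. The left-hand side of (\ref{model}) is exactly the integral in (\ref{half}). As the map $f\mapsto g$ is linear and injective, the result follows.
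\end{proof}

\section{Error analysis for $\cL^{-\alpha}$ in one dimension}\label{Sec4}

In this section $d=1$. We define $b>0$ and $x_0\in(0,1)$ by
\[
\int_0^{x_0}a^{-1/2}dx=\int_{x_0}^1a^{-1/2}dx=b,
\]
and denote by $\chi_-$ and $\chi_+$ the indicator functions of $(0,x_0)$ and $(x_0,1)$. We compare the block $\cB=\chi_+\cL^{-\alpha}\chi_-$ with the same block of a local scheme.

\subsection{The block of a local scheme}

\begin{proposition}\label{prank}
If the scheme (\ref{scheme}) has cost $m$, then $\rank(\chi_+JSJ^*\chi_-)\le m+2$ for both choices of $J$ in (\ref{appr}).
\end{proposition}

\begin{proof}
We use the subscripts $-$ and $+$ for the nodes $x\le x_0$ and $x>x_0$, and denote by $X_-$ the space of vectors with $v_+=0$. A matrix $A$ of radius $\rho$ has $\rank A_{+-}\le\rho$. If $A$ is invertible, it maps $\ker A_{+-}=X_-\cap A^{-1}X_-$ onto $AX_-\cap X_-=\ker(A^{-1})_{+-}$, so that the two blocks have the same rank. Thus $\rank(F_j)_{+-}\le\rho_j$ for every $j$.

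For $v_0\in X_-$, the equations
\[
(F_j)_{+-}\Big(\sum_{i<j}D_{ji}v_i\Big)_-=0,\qquad j=1,\dots,k,
\]
amount to at most $m$ linear conditions on $v_0$. When they hold, $v_j\in X_-$ for all $j$, by induction. Now let $f$ be supported in $(0,x_0)$. At most one entry of $(J^*f)_+$ can be different from zero, so one condition ensures that $v_0=J^*f\in X_-$. Likewise, if $v_k\in X_-$, the vanishing of one more entry ensures that $\chi_+Jv_k=0$. Hence the kernel of the block has codimension at most $m+2$.
\end{proof}

\subsection{The block of the fractional power}

We denote the singular values of a compact operator by $\sigma_1\ge\sigma_2\ge\dots$

\begin{proposition}\label{psing}
For every $m\ge1$,
\[
\sigma_{m+1}(\cB)\ge c\,m^{-\alpha}\exp\left(-2\pi\sqrt{\alpha m}\right).
\]
\end{proposition}

\begin{proof}
The Liouville substitution $y=\int_0^xa^{-1/2}$, $v=a^{1/4}u$, is unitary. It maps $x_0$ to $b$, and $\cL$ to a Dirichlet operator $-v''+Qv$ on $(0,2b)$ with $Q$ continuous. Let $\phi_-(y,s)$ solve $-\phi''+Q\phi+s^2\phi=0$ with $\phi(0)=0$, $\phi'(0)=1$, and let $\phi_+$ be defined in the same way with $Q(2b-y)$ in place of $Q(y)$. By the theorem on transformation operators \cite[\S1.2]{Ma}, there are Volterra operators $\mathcal K_\pm$, with continuous kernels independent of $s$, such that
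\[
\phi_\pm(\cdot,s)=(\cI+\mathcal K_\pm)\frac{\sinh(s\,\cdot)}{s}.
\]
In particular $w(s)=\phi_-(2b,s)$ is asymptotic to $\sinh(2bs)/s$ as $s\to+\infty$. Since $\cL$ is positive, $w$ has no zero on $[0,+\infty)$, and so it is positive there.

For $y,y'\in(0,b)$, the kernel of $G(s^2)$ at the point $(2b-y',y)$ is equal to $\phi_+(y',s)\phi_-(y,s)/w(s)$. By (\ref{int}), up to unitary identifications we have $\cB=(\cI+\mathcal K_+)\cB_0(\cI+\mathcal K_-)^*$ in $L^2(0,b)$, where
\[
\cB_0=2c_\alpha\int_0^{+\infty}s^{-2\alpha}\,\frac{\sinh^2(bs)}{s\,w(s)}\;e_s\otimes e_s\,ds,\qquad e_s(y)=\frac{\sinh(sy)}{\sinh(sb)} .
\]
The operators $\cI+\mathcal K_\pm$ have bounded inverses, so $\sigma_{m+1}(\cB)\ge c\,\sigma_{m+1}(\cB_0)$. The fraction under the integral is positive and continuous, and it tends to $1/2$. Therefore $\cB_0\ge0$ and, for every $s_0\ge1$,
\begin{equation}\label{b0}
\langle\cB_0v,v\rangle\ge c\int_{s_0}^{+\infty}s^{-2\alpha}|\langle v,e_s\rangle|^2ds .
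\end{equation}

For $s\ge1$, the function $e_s(b-y)$, extended by zero to $y>b$, differs from $e^{-sy}$ by at most $Ce^{-bs}$ in $L^2(0,+\infty)$. Let $g$ belong to the subspace of Proposition \ref{pmodel}, and let $v(y)=g(b-y)$ for $0<y<b$. Then $|\langle v,e_s\rangle-\Theta g(s)|\le Ce^{-bs}\|g\|$, and by (\ref{model}) and (\ref{b0})
\[
\langle\cB_0v,v\rangle^{1/2}\ge s_0^{-\alpha}\left(c\,e^{-\pi\sqrt{\alpha m}}-Ce^{-bs_0}\right)\|g\| .
\]
We take $s_0=C_2\sqrt m$, with $C_2$ so large that the second term is at most half of the first for all $m\ge1$. The inequality then shows that $g\mapsto v$ is injective. Since $\|v\|\le\|g\|$, the min-max principle concludes the proof.
\end{proof}

\subsection{The optimal error}

Let $\varepsilon_m^{\rm loc}$ be the infimum of $\|\cL^{-\alpha}-JSJ^*\|$ over all grids and all local schemes of cost at most $m$. Let $\varepsilon_m^{\rm rat}$ be the same infimum restricted to the approximations $\sum_{i=1}^mw_iG_h(t_i)$. We recall Stahl's theorem \cite{S}: the error $E_n$ of the best uniform approximation of $x^\alpha$ on $[0,1]$ by rational functions of type $(n,n)$ satisfies
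\begin{equation}\label{stahl}
\lim_{n\to+\infty}E_n\exp\left(2\pi\sqrt{\alpha n}\right)=4^{1+\alpha}\sin(\alpha\pi).
\end{equation}

\begin{theorem}\label{th1}
Let $\cL$ be given by (\ref{op}) with $d=1$. Then, for every $m\ge1$,
\begin{equation}\label{main1}
c\,m^{-\alpha}e^{-2\pi\sqrt{\alpha m}}\le\varepsilon_m^{\rm loc}\le\varepsilon_m^{\rm rat}\le C\,m^{-\alpha}e^{-2\pi\sqrt{\alpha m}} .
\end{equation}
For every sufficiently large fixed $C_0$, the least cost of a local scheme on $\Omega_h$ with error at most $C_0h^{2\alpha}$ is
\begin{equation}\label{count}
\frac{\alpha}{\pi^2}\ln^2(1/h)\,(1+o(1)),\qquad h\to0 .
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prank}, a scheme of cost at most $m$ has error at least $\sigma_{m+3}(\cB)$. The first inequality then follows from Proposition \ref{psing}, and the second is obvious.

Let $\mu>0$. Setting $x=\mu/\lambda$ in the best approximation of $x^\alpha$, and subtracting the value at $\lambda=\infty$, we get a rational function $r$ of type $(n-1,n)$ with $|\lambda^{-\alpha}-r(\lambda)|\le2\mu^{-\alpha}E_n$ for $\lambda\ge\mu$. After a small perturbation of the poles,
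\begin{equation}\label{bura}
r(\lambda)=\sum_{i=1}^n\frac{w_i}{\lambda+t_i},\qquad -t_i\notin\sigma(\cL),\qquad \sup_{\lambda\ge\mu}|\lambda^{-\alpha}-r(\lambda)|\le3\mu^{-\alpha}E_n .
\end{equation}
We take $k=\lfloor\sqrt m\rfloor$, $n=m-k$ and $\mu=\mu_{k+1}\ge cm$. Since $\sqrt{m-k}\ge\sqrt m-1$, the bound in (\ref{bura}) has the order required in (\ref{main1}). To treat the first $k$ eigenvalues, which are simple, we add to $r$ the terms
\[
\sum_{i=1}^k\frac{\tau\,(\mu_i^{-\alpha}-r(\mu_i))}{\lambda-\mu_i+\tau}.
\]
As $\tau\to0$ they cancel the error at $\mu_1,\dots,\mu_k$, and they tend to zero uniformly on $[\mu_{k+1},+\infty)$. For a small fixed $\tau$ we thus have a combination of $m$ resolvents $G(t_i)$ with the required error. By (\ref{fem}), $G_h(t_i)\to G(t_i)$ in norm as $h\to0$, and this proves the third inequality.

The lower bound in (\ref{count}) follows from (\ref{main1}). For the upper bound we use (\ref{bura}) with $\mu=\mu_1$. By (\ref{fem}) and (\ref{disc}), the error of $\sum_{i=1}^nw_iG_h(t_i)$ is at most $Ch^{2\alpha}+CE_n$, and by (\ref{stahl}) it is enough to take $n=\lceil\alpha\pi^{-2}\ln^2(1/h)\rceil$.
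\end{proof}

\begin{remark}
The lower bound does not need a grid. The Green's operator of a regular Sturm-Liouville problem with separated boundary conditions has an off-diagonal block of rank one, however rough its coefficients are. By the proof of Proposition \ref{prank}, the first inequality in (\ref{main1}) also holds for the schemes (\ref{scheme}) made of $m$ such operators and of multiplications by bounded functions.
\end{remark}

\begin{remark}\label{rshift}
Let $d\ge2$, $\cL=-\Delta$ and $J=J_h$, and set $\psi=\prod_{k\ge2}\sqrt2\sin(\pi x_k)$. Suppose that all the matrices of a scheme leave invariant the space of grid functions of the form $v(x_1)\psi$, as $K_h+tM_h$ does. The load vector of $g(x_1)\psi$ belongs to this space. Compressing to such functions, $\cL^{-\alpha}$ becomes the power $-\alpha$ of $-d^2/dx_1^2+(d-1)\pi^2$, and the scheme becomes a one-dimensional scheme of the same cost. So the lower bound in (\ref{main1}) applies. In particular, (\ref{count}) is the number of shifted inversions needed for the Laplace operator in every dimension.
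\end{remark}

\section{A multilevel rule}\label{Sec5}

We now fix $H=2^{-L}$, $L\ge1$. For $j=1,\dots,L$ we write $h_j=2^{-j}$, $\nu_j=L-j+1$ and
\[
\Delta_j(t)=G_{h_j}(t)-G_{2h_j}(t).
\]
Since $G_1(t)=0$, formula (\ref{int}) gives
\begin{equation}\label{tele}
T_H^\alpha=\sum_{j=1}^Lc_\alpha\int_0^{+\infty}t^{-\alpha}\Delta_j(t)\,dt .
\end{equation}
The equalized rule of \cite{AN} gives each of two integrals only the points that its own error requires. We do the same with the $L$ integrals in (\ref{tele}). The $j$-th one has size $O(h_j^{2\alpha})$, so that few points are needed on the finest levels, where the unknowns are many. With $\beta=\min(\alpha,1-\alpha-\delta_0)$, we define
\[
n_j=\left\lceil\frac{2\nu_j^2}{\beta}\right\rceil,\qquad t_{ji}=h_j^{-2}e^{i/\nu_j},\qquad w_{ji}=\frac{c_\alpha}{\nu_j}\,t_{ji}^{1-\alpha},\qquad i=-n_j,\dots,n_j,
\]
and
\begin{equation}\label{ml}
\cS_H=\sum_{j=1}^L\sum_{|i|\le n_j}w_{ji}\Delta_j(t_{ji}).
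\end{equation}
The linear systems in (\ref{ml}) have altogether at most $C\sum_j\nu_j^22^{jd}\le CH^{-d}$ unknowns.

\begin{proposition}\label{pml}
For $0\le\delta\le\delta_0$,
\[
\|(T_H^\alpha-\cS_H)T^\delta\|+\|(T^\alpha-\cS_H)T^\delta\|\le CH^{2(\alpha+\delta)} .
\]
\end{proposition}

\begin{proof}
We multiply the $j$-th term of (\ref{tele}) by $T^\delta$ on the right and set $t=h_j^{-2}e^y$. The integrand $c_\alpha t^{1-\alpha}\Delta_j(t)T^\delta$ is analytic for $|\operatorname{Im}y|\le\pi/2$, where by (\ref{res}) its norm is at most $Ch_j^{2(\alpha+\delta)}e^{-\beta|\operatorname{Re}y|}$. The inner sum in (\ref{ml}) is the truncated trapezoidal rule with step $1/\nu_j$. By the classical estimate for functions analytic in a strip \cite[Theorem 2.20]{LB}, and by summing the two tails, its error is at most
\[
Ch_j^{2(\alpha+\delta)}\left(e^{-\pi^2\nu_j}+e^{-\beta n_j/\nu_j}\right)\le CH^{2(\alpha+\delta)}\,4^{\nu_j}e^{-2\nu_j}.
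\]
Since $4<e^2$, we can sum over $j$ and obtain the bound for the first term. The second follows from (\ref{disc}).
\end{proof}

We shall need $\cS_H$ in factored form. From now on all spaces are real. If $X$ is a linear map on a finite dimensional Hilbert space, then $XX^*=\sum_kXe_k\otimes Xe_k$ for every orthonormal basis $\{e_k\}$. For $t>0$ we have $G_h(t)=\sum_ke_k\otimes e_k$, where $\{e_k\}$ is any $\fa_t$-orthonormal basis of $V_h$. Hence $\Delta_j(t_{ji})$ is the same sum over such a basis of
\[
W_{ji}=\{u\in V_{h_j}:\ \fa_{t_{ji}}(u,v)=0\ \text{ for all }v\in V_{2h_j}\}.
\]
Let $\cW$ be the space of the families $\mathbf u=(u_{ji})$ with $u_{ji}\in W_{ji}$, and define
\begin{equation}\label{energy}
\|\mathbf u\|_\cW^2=\sum_{j,i}w_{ji}^{-1}\fa_{t_{ji}}(u_{ji},u_{ji}),\qquad \Sigma\mathbf u=\sum_{j,i}u_{ji}\in V_H .
\end{equation}
Regarding $\Sigma$ as a map from $\cW$ to $L^2(\Omega)$, we obtain
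\begin{equation}\label{fact}
\cS_H=\Sigma\Sigma^* .
\end{equation}

\section{Approaches with one inversion}\label{Sec6}

By (\ref{fact}), $\cS_H$ is the solution operator of a quadratic minimization problem with sparse linear constraints. We first show how to replace the constraints by a penalty, and then how to arrange the unknowns so that only neighbors interact.

\begin{proposition}\label{ppen}
Let $B$ be a symmetric matrix of order $N$, let $\Gamma$ be a matrix with $N$ columns, and let $X$ be a linear map from a Hilbert space onto $\ker\Gamma$ with $X^*BX=\cI$. Suppose that, for some $\Lambda\ge1$,
\begin{equation}\label{tame}
\|B\|,\ \|\Gamma\|,\ \|X\|\le\Lambda,\qquad \dist(x,\ker\Gamma)\le\Lambda|\Gamma x|\quad\text{for all }x\in\R^N .
\end{equation}
Then, for $\kappa\ge8\Lambda^9$, the matrix $A=B+\kappa\Gamma^T\Gamma$ is positive definite and
\[
\|A^{-1}-XX^*\|\le8\Lambda^8/\kappa,\qquad \cond(A)\le4\kappa\Lambda^4 .
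\]
\end{proposition}

\begin{proof}
The matrix $XX^*B$ is the projection onto $\ker\Gamma$ along $W'=\ker(X^*B)$, and these two subspaces are $A$-orthogonal. For $x\in W'$ and $w\in\ker\Gamma$ we have $x=(\cI-XX^*B)(x-w)$, so that $|x|\le2\Lambda^4|\Gamma x|$. Therefore
\[
x^TAx\ge\left(\frac{\kappa}{4\Lambda^8}-\Lambda\right)|x|^2\ge\frac{\kappa}{8\Lambda^8}|x|^2,\qquad x\in W' .
\]
As $X^*AX=\cI$, it follows that $A$ is positive definite. We write $A^{-1}=\sum e_k\otimes e_k$, with an $A$-orthonormal basis adapted to $\ker\Gamma\oplus W'$. The first subspace contributes $XX^*$, and the second a matrix of norm at most $8\Lambda^8/\kappa$. Finally, $\|A\|\le2\kappa\Lambda^2$ and $\|A^{-1}\|\le2\Lambda^2$.
\end{proof}

A \emph{realization} of $\cW$ consists of finitely many real unknowns, two lists of linear forms in them, called \emph{constraints} and \emph{energy forms}, and a linear map $X$ defined on $\cW$. The constraints are the rows of $\Gamma$, and $x^TBx$ is the sum of the squares of the energy forms. We require that $X$ maps $\cW$ onto $\ker\Gamma$ and that $X^*BX=\cI$. The \emph{value} of an unknown is the corresponding entry of $X\mathbf u$. Note that $B+\kappa\Gamma^T\Gamma$ couples two unknowns only if they occur in the same form.

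A quantity is called \emph{polynomial} if it is bounded by $CH^{-C}$, and a realization is \emph{tame} if (\ref{tame}) holds with a polynomial $\Lambda$. We shall modify a realization a fixed number of times, in two ways. The first is a change of coordinates, or a rescaling of the constraints, which is polynomial together with its inverse. The second adds unknowns whose values are linear expressions in the old ones, with polynomial coefficients. In each case these expressions and the old constraints will be combinations of polynomially many new constraints, with polynomial coefficients. So they hold up to a polynomial multiple of $\epsilon$ when the new constraints hold up to $\epsilon$. Both operations therefore preserve tameness.

The assumption $d\ge2$ is essential in the next result.

\begin{proposition}\label{proute}
Let $d\ge2$. There is a tame realization of $\cW$ in which each unknown is attached to a node of $\Omega_H$, called its site, and which has the following properties.
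\begin{enumerate}
\item[(i)] Each site has at most $C$ unknowns, and they occur in at most $C$ forms.
\item[(ii)] Each site $p$ has an unknown $z_p$ with value $(\Sigma\mathbf u)(p)$.
\item[(iii)] Each energy form is a single unknown. Each constraint is either a \emph{link} $x=x'$ between unknowns at neighboring sites, or a relation
\begin{equation}\label{elem}
y=\gamma x\quad(\gamma\in\R),\qquad 2y=x+x',\qquad\text{or}\qquad y=0
\end{equation}
among unknowns at one site.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a sparse realization.} We order the pairs $(j,i)$ lexicographically, and let $z_{ji}\in V_{h_j}$ be the sum of $u_{ji}$ and of all the preceding components of $\mathbf u$. The last of these partial sums is $\Sigma\mathbf u$. The unknowns are the nodal values of all the $u_{ji}$ and $z_{ji}$. The constraints are
\[
\fa_{t_{ji}}(u_{ji},\phi)=0,\qquad z_{ji}(p)=u_{ji}(p)+z'(p),
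\]
where $\phi$ runs over the nodal basis of $V_{2h_j}$, $p$ runs over $\Omega_{h_j}$, and $z'$ is the preceding partial sum (zero for the first pair). The contribution of one element to one term of $\|\mathbf u\|^2_\cW$ is a nonnegative quadratic form in at most $2^d$ unknowns. We write it as a sum of at most $2^d$ squares, and this defines the energy forms.

This realization is tame. Indeed, $t_{ji}^{\pm1}$ and $w_{ji}^{\pm1}$ are polynomial because $|i|/\nu_j\le CL$, and so are $\|B\|$, $\|\Gamma\|$ and $\|X\|$. Suppose that the constraints hold up to $\epsilon$. The $\fa_{t_{ji}}$-orthogonal projection of $u_{ji}$ onto $W_{ji}$ changes it by a polynomial multiple of $\epsilon$, since $\|(K_{2h_j}+t_{ji}M_{2h_j})^{-1}\|$ is polynomial. We then recompute the partial sums, in which at most $CL^3$ such errors add up in the maximum norm.

\emph{Step 2: elementary forms.} We write each form as $\sum_{k=1}^r\gamma_kx_k$, where $r\le C$ is a power of two and zero coefficients are allowed. We introduce the unknowns $y_k=r\gamma_kx_k$, and take means in pairs until a single unknown $y$ is left. Its value is that of the form, which we replace by $y$. Now all the constraints are of the types (\ref{elem}), and each energy form is a single unknown.

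We call \emph{items} both the unknowns and the forms. Each item comes from a pair $(j,i)$ and from a node or an element. We give it the \emph{depth} $\ell=L-j$ and an \emph{anchor} in $\Omega_{h_j}$, namely that node or a vertex of that element. We measure lengths in units of $H$, so that the sites form the box $\{1,\dots,2^L-1\}^d$, and the anchors of depth $\ell$ are the sites in $2^\ell\mathbb Z^d$. By construction, at most $C(\ell+1)^2$ items of depth $\ell$ have the same anchor. Each form contains at most $C$ unknowns, and each unknown occurs in at most $C$ forms. If an unknown occurs in a form of depth $\ell$, then their depths differ by at most one and their anchors by at most $C2^\ell$.

\emph{Step 3: placement.} An item of depth $0$ is placed at its anchor, and this gives (ii). For $\ell\ge1$, let $Z_\ell$ be the set of the odd multiples of $2^{\lfloor\ell/2\rfloor}$ in $(0,2^\ell)$. It has at least $2^{\ell/2-1}$ elements. We distribute the items of depth $\ell$ and anchor $p$ as evenly as possible among the sites
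\[
p+(\zeta,\dots,\zeta),\qquad \zeta\in Z_\ell .
\]
Since $(\ell+1)^22^{-\ell/2}$ is bounded, each of these sites receives at most $C$ of them. The highest power of two that divides any given coordinate of such a site is exactly $2^{\lfloor\ell/2\rfloor}$.

We claim that, given a site $p$ and a constant $C_3$, only a bounded number of items share a coordinate with $p$ and lie within distance $C_32^\ell$ of it, where $\ell$ is the depth of the item. This is clear for the items of depth $0$. Suppose that $\ell\ge1$ and that the $k$-th coordinate is shared. Then $p_k$ determines $\lfloor\ell/2\rfloor$, which leaves two values of $\ell$. For each of them there is a bounded number of possible anchors, and $\zeta$ is the residue of $p_k$ modulo $2^\ell$. This proves the claim. In particular, at most $C$ items are placed at any site.

\emph{Step 4: connections.} For each occurrence of an unknown in a form, we join the site of the unknown to the site of the form by the lattice path that adjusts the coordinates one after another. We put a new copy of the unknown at each further site of the path, link consecutive copies, and use the last copy in the form. This gives (iii).

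Since $d\ge2$, every site of a path shares a coordinate with one of its two endpoints. It also lies within distance $C2^\ell$ of that endpoint, where $\ell$ is the depth of the corresponding item. Each item is an endpoint of at most $C$ paths. By the claim, at most $C$ paths pass through any site, and (i) follows.
\end{proof}

From now on $h=H/R$, where $R\ge2$ is a large power of two independent of $H$. The \emph{block} of a site $p\in\Omega_H$ is the set of the $R^d$ nodes of $\Omega_h$ in the cube $p+[-H/2,H/2)^d$. It remains to store the unknowns of $p$ in its block without disturbing the approximate solution. We do so by giving them a very small amplitude $\eta$, which will be a fixed power of $H$.

\subsection{A fixed stencil approach}\label{Sec61}

A vector $v$ on $\Omega_h$ is determined by $Ev$ and by the hierarchical surpluses
\[
s(\xi)=v(\xi)-(J_HEv)(\xi),\qquad \xi\in\Omega_h\setminus\Omega_H .
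\]
We identify $z_p$ with $v(p)$, and the other unknowns at $p$ with the quantities $s(\xi)/\eta$ at distinct nodes $\xi\ne p$ of the block. By (i), this is possible for $R$ large. All the remaining surpluses are constrained to vanish. We obtain a tame realization whose unknowns are the entries of $v$, and in which each form involves nodes at mutual distance at most $3H$ in the maximum norm. Moreover $J_hX=\Sigma+\eta X'$, where $X'$ has polynomial norm and does not depend on $\eta$.

We choose $\eta$ so that $\eta\|X'\|\le H^2$, and then apply Proposition \ref{ppen} with $\kappa=8\Lambda^9H^{-2}$. This gives a positive definite matrix $A$ of radius $3R$ with polynomial condition number. By (\ref{fact}), and since $\|\Sigma\|\le C$ and $\|J_h\|\le1$,
\begin{equation}\label{wide}
\|J_hA^{-1}J_h^*-\cS_H\|\le CH^2 .
\end{equation}

\subsection{A nearest neighbor approach}\label{Sec62}

Here we start again from Proposition \ref{proute}, and reduce the stencil to the smallest one that connects the grid in all directions.

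\begin{proposition}\label{pnear}
Let $d\ge2$. If $R$ is large enough, there is a symmetric positive definite nearest neighbor matrix $A$ on $\Omega_h$, with polynomial condition number, such that
\begin{align}
\|J_HEA^{-1}E^TJ_H^*-\cS_H\|&\le CH^2,\label{near1}\\
\|J_hA^{-1}J_h^*-\cS_H\|&\le CH^{\min(2\alpha,1)}.\label{near2}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: small amplitudes.} At each site $p$ we add an unknown $U_p$ with the constraint $U_p=z_p$, and we replace every other unknown $x$ at $p$ by $\tilde x=U_p+\eta x$. After multiplication by $\eta$, the new constraint reads $\tilde z_p=(1+\eta)U_p$, and the relations (\ref{elem}) read
\[
\tilde y-U_p=\gamma(\tilde x-U_p),\qquad 2\tilde y=\tilde x+\tilde x',\qquad \tilde y=U_p .
\]
An energy form becomes $(\tilde y-U_p)/\eta$. A link between $x$ at $p$ and $x'$ at $p'$ becomes $\tilde x+U_{p'}=\tilde x'+U_p$. We express it through three new unknowns $x^\circ$, $U^\circ$, $y$ at $p$ and the constraints
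\[
x^\circ=\tilde x',\qquad U^\circ=U_{p'},\qquad 2y=\tilde x+U^\circ,\qquad 2y=x^\circ+U_p .
\]
Now every form is a link, or involves at most three unknowns, all at one site. In addition, the following property holds.
\begin{itemize}
\item[(P)] The value of each unknown at $p$ is a convex combination of the values of $\Sigma\mathbf u$ at $p$ and at its neighbors, plus $\eta$ times a linear functional of $\mathbf u$ of polynomial norm. Neither the combination nor the functional depends on $\eta$.
\end{itemize}
This property is preserved when we add copies or means of unknowns at the same site.

\emph{Step 2: a drawing without crossings.} We give each form other than a link its own copies of its unknowns, tied to the originals by equalities. These equalities and the links will be called \emph{wires}. Let $\cG$ be the graph whose vertices are the unknowns, two of them being adjacent when they occur in the same form. Its edges are the wires, together with a family of mutually disjoint segments and triangles.

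We draw the unknowns of $p$ inside the cube of $p$, with $U_p$ at the center, and with the segments and the triangles small and disjoint. The wires are drawn as polygonal arcs that meet these figures and the vertices only at their own endpoints. Each link crosses the common face of its two cubes orthogonally, at its own point. These points are taken from a fixed finite set of dyadic points in the interior of the face, the same for all parallel faces. By (i), the contents of a cube, with the assignment of the crossing points, have only finitely many combinatorial types, whose number does not depend on $H$. We fix one drawing for each type.

If $d\ge3$ the arcs can be taken without crossings. If $d=2$ we take them with finitely many transversal double crossings, in the interior of the cubes, and we remove each crossing as follows. We cut the two wires on the boundary of a small disk. At the four ends we put new unknowns $x,y,x',y'$, in cyclic order, and at the center a new unknown $w$. We impose
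\[
2w=x+y,\qquad 2w=y+x',\qquad 2w=x'+y' .
\]
These constraints are equivalent to $x'=x$, $y'=y$ and $w=(x+y)/2$, and their three triangles lie in the disk without crossing. Thus, for every $d\ge2$, we have a tame realization with property (P) whose graph, still denoted by $\cG$, is embedded in $\Omega$. Proposition \ref{ppen} gives a positive definite matrix $A'$, whose off-diagonal entries are supported on the edges of $\cG$, such that $\|A'\|$ and $\|A'^{-1}\|$ are polynomial and
\begin{equation}\label{aprime}
\|A'^{-1}-XX^*\|\le H^2 .
\end{equation}

\emph{Step 3: passing to the grid.} Only finitely many drawings occur, so for $R$ large they can all be traced on $\Omega_h$. To do so we replace each vertex by the nodes in a small cube around it. We replace each edge by a lattice path in a thin tube around its arc, and divide this path between the two endpoints. This yields disjoint connected sets of nodes $N_x$, one for each vertex $x$ and contained in the block of its site, such that $p\in N_{U_p}$ and some grid edge joins $N_x$ to $N_y$ whenever $xy$ is an edge of $\cG$. Adding the unused nodes one at a time to an adjacent set, we may assume that the sets $N_x$ partition each block.

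Let $Y$ be the matrix that assigns the entry $x$ to all the nodes of $N_x$, and zero to the nodes outside the blocks. We define a symmetric nearest neighbor matrix $\hat B$ by placing each entry $A'_{xx}$ at one node of $N_x$, and each nonzero pair $A'_{xy}=A'_{yx}$ on one grid edge from $N_x$ to $N_y$. Then $Y^T\hat BY=A'$. Let the rows of $\hat\Gamma$ be the differences along the grid edges inside the sets $N_x$, and the values at the nodes outside the blocks. Then $\hat\Gamma^T\hat\Gamma$ is a nearest neighbor matrix and $\ker\hat\Gamma$ is the range of $Y$. Since the $N_x$ are connected and of bounded size, $\dist(v,\ker\hat\Gamma)\le C|\hat\Gamma v|$.

We apply Proposition \ref{ppen}, which does not require $B\ge0$, to $\hat B$, $\hat\Gamma$ and $Y$, where the domain of $Y$ carries the inner product defined by $A'$. For a polynomial $\kappa$, the nearest neighbor matrix $A=\hat B+\kappa\hat\Gamma^T\hat\Gamma$ is positive definite, has polynomial condition number, and satisfies $\|A^{-1}-YA'^{-1}Y^T\|\le H^2$. Together with (\ref{aprime}), this gives
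\begin{equation}\label{cov}
\|A^{-1}-(YX)(YX)^*\|\le CH^2 .
\end{equation}
Since $p\in N_{U_p}$, we have $J_HEYX=\Sigma$, and (\ref{near1}) follows from (\ref{fact}).

\emph{Step 4: the error at all the nodes.} By (P), $J_hYX=\Pi\Sigma+\eta X'$, where $X'$ has polynomial norm and does not depend on $\eta$. We choose $\eta$ so that $\eta\|X'\|\le H^2$. Here $\Pi:V_H\to V_h$ is a linear map such that each nodal value $(\Pi v)(\xi)$ is a convex combination of values of $v$ within distance $CH$ of $\xi$. This is true also outside the blocks, because those nodes are within distance $H$ of $\partial\Omega$, where $v=0$. On each element of size $H$, the maximum of $|\Pi v-v|$ is therefore bounded by the oscillation of $v$ on a patch of a bounded number of elements. By the equivalence of norms on such a patch,
\[
\|\Pi v-v\|\le CH\|\nabla v\|,\qquad v\in V_H .
\]
Let $Z$ be equal to $\Pi-\cI$ on $V_H$ and to zero on its orthogonal complement. Since $\fa_0(v,v)=\langle T_H^{-1}v,v\rangle$ on $V_H$, from (\ref{fem}) we get $\|Z\|\le C$ and
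\[
\|ZT_H^\alpha\|\le CH\max_{cH^2\le x\le\mu_1^{-1}}x^{\alpha-1/2}\le CH^{\min(2\alpha,1)} .
\]
By Proposition \ref{pml}, the same bound holds for $\|Z\cS_H\|$. Now
\[
(\Pi\Sigma)(\Pi\Sigma)^*-\cS_H=Z\cS_H+\cS_HZ^*+Z\cS_HZ^*,
\]
and (\ref{near2}) follows from (\ref{cov}).
\end{proof}

Combining (\ref{wide}), (\ref{near1}) and (\ref{near2}) with Proposition \ref{pml}, and recalling that $H=Rh$ and $\alpha+\delta_0<1$, we arrive at our second main result.

\begin{theorem}\label{th2}
Let $\cL$ be given by (\ref{op}) with $d\ge2$, and let $0<\alpha<1$ and $0\le\delta_0<1-\alpha$. There are a power of two $R$ and a constant $C$ such that the following holds for every dyadic $h\le1/(2R)$, with $H=Rh$.
\begin{enumerate}
\item[(a)] There is a symmetric positive definite matrix $A$ on $\Omega_h$, of radius $3R$, such that
\[
\left\|\left(\cL^{-\alpha}-J_hA^{-1}J_h^*\right)\cL^{-\delta}\right\|\le Ch^{2(\alpha+\delta)},\qquad 0\le\delta\le\delta_0 .
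\]
\item[(b)] There is a symmetric positive definite matrix $A$ on $\Omega_h$, with the $(2d+1)$-point stencil, such that
\begin{align*}
\left\|\cL^{-\alpha}-J_hA^{-1}J_h^*\right\|&\le Ch^{\min(2\alpha,1)},\\
\left\|\left(\cL^{-\alpha}-J_HEA^{-1}E^TJ_H^*\right)\cL^{-\delta}\right\|&\le Ch^{2(\alpha+\delta)},\qquad 0\le\delta\le\delta_0 .
\end{align*}
\end{enumerate}
In both cases $\cond(A)\le Ch^{-C}$.
\end{theorem}

By (\ref{weyl}), the order $h^{2(\alpha+\delta)}$ cannot be improved even by full matrices. For the Laplace operator on the square, a single five-point inversion thus gives an accuracy for which, by Remark \ref{rshift}, about $\alpha\pi^{-2}\ln^2(1/h)$ shifted inversions are necessary.

\subsection{Resolvents and conditioning}

Let $A$ be any symmetric positive definite matrix on $\Omega_h$, and let $\varepsilon=\|\cL^{-\alpha}-J_hA^{-1}J_h^*\|$. Identity (\ref{ident}), with $\cL^{-\alpha}$ and $J_hA^{-1}J_h^*$ in place of $T$ and $T_h$, gives
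\begin{equation}\label{resolv}
\left\|(\cL^\alpha+s\cI)^{-1}-J_h(A+sM_h)^{-1}J_h^*\right\|\le\varepsilon,\qquad s\ge0 .
\end{equation}
So, with the matrices of Theorem \ref{th2}, an implicit Euler step for the fractional heat equation also takes one local inversion. The same inequality shows that these matrices must be worse conditioned than $K_h$. The proof uses the decay argument of \cite{DMS}.

\begin{proposition}\label{pcond}
For every $\rho\ge1$ there are $c_\rho,\varepsilon_\rho>0$, independent of $h$, such that, if $A$ has radius $\rho$ and $\varepsilon\le\varepsilon_\rho$, then
\[
\cond(A)\ge c_\rho\,\frac{h^{-2}\varepsilon^{-1/2}}{\ln^2(1/\varepsilon)} .
\]
\end{proposition}

\begin{proof}
Here the constants may depend on $\rho$. By (\ref{weyl}), $h$ is small when $\varepsilon$ is small. We fix nonnegative $f,g\in C_c^\infty(\Omega)$, of unit norm and with disjoint supports. By (\ref{int}) applied to $T^{1-\alpha}\cL f$, and by the strong maximum principle,
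\[
\lim_{s\to+\infty}s^2\langle(\cL^\alpha+s\cI)^{-1}f,g\rangle=-\langle\cL^\alpha f,g\rangle=c_\alpha\int_0^{+\infty}t^\alpha\langle G(t)f,g\rangle\,dt>0 .
\]
Let $s=c_1\varepsilon^{-1/2}$, with $c_1$ small and fixed, and let $A_s=A+sM_h$. For $\varepsilon$ small, (\ref{resolv}) gives $\langle A_s^{-1}J_h^*f,J_h^*g\rangle\ge cs^{-2}$.

The spectrum of $M_h$ lies in $[(h/3)^d,h^d]$. Hence $\|J_h\|^2\le h^d$, $\|A_s^{-1}\|\le C/(sh^d)$ and
\[
\varkappa:=\cond(A_s)\le3^d\left(1+\frac{\|A\|}{sh^d}\right).
\]
A polynomial in $A_s$ of degree less than $c/h$ does not connect the supports of $J_h^*f$ and $J_h^*g$. Approximating $A_s^{-1}$ by Chebyshev polynomials we obtain
\[
cs^{-2}\le Cs^{-1}\exp\left(-\frac{c}{h\sqrt\varkappa}\right),
\]
that is, $\varkappa\ge ch^{-2}/\ln^2s$. By (\ref{weyl}) we have $s\le Ch^{-\alpha}$, so this lower bound exceeds $2\cdot3^d$ for $\varepsilon$ small. It follows that $\|A\|\ge c\,s\,h^{d-2}/\ln^2s$. Since $\|A^{-1}\|\ge h^{-d}(\mu_1^{-\alpha}-\varepsilon)$, the proof is complete.
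\end{proof}

\section{Conclusions}

For the operators (\ref{op}) we have determined how many local inversions a fractional power requires. On the interval the root-exponential rate is a consequence of locality alone, and rational approximation is optimal up to a constant factor. On the square and on the cube that rate is due to the restriction to shifted matrices, and a single local matrix reaches the accuracy of the discretization. By Proposition \ref{pcond}, in these dimensions the number of inversions should be considered together with the conditioning of the matrices. We do not know whether the $(2d+1)$-point stencil can give the order $h^{2\alpha}$ for $\alpha>1/2$ without a subgrid, nor what the least possible condition number is.

\end{document}
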